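\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Reducible Stratified Graphs - Complete Factorization of Context-Specific Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian learning of graphical models is simplest when the likelihood splits into factors with one parameter each. For stratified graphical models, Nyman, Pensar, Koski and Corander obtained such a factorization from decomposability of the graph, and proposed decomposability as the exact condition for a minimal factorization. We show that it is not necessary, and give the exact condition for factorizing along an ordering of the variables. Our main result removes the ordering altogether. The likelihood of a stratified graphical model splits into one-parameter factors in some continuous parametrization, even locally, if and only if the graph is reducible. Reducibility is decided by a greedy algorithm in time polynomial in the size of the table, and it yields an analytical marginal likelihood. The proof classifies all complete factorizations of all log-linear models. Each is assembled from steps of two kinds, conditioning with a single parameter and separation in ellipsoidal coordinates. General log-linear models need both kinds, whereas for stratified graphs the first is always enough.
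\end{abstract}

\section{Introduction}
Decomposable graphs owe their place in Bayesian statistics to a factorization of the likelihood. In suitable coordinates, parameters that are independent under the prior remain independent under the posterior, and the marginal likelihood becomes a product of one-dimensional integrals \citep{SL90,DL93}. Ordinary graphs cannot express an independence that holds for only some outcomes of the conditioning variables. This led to the context-specific models of \citet{BFGK96}, \citet{Cor03} and \citet{Hoj03}, and to the question of which of these models retain the factorization.

\citet{NPKC14} studied this question for stratified graphs (SGs), in which an edge is labeled with the contexts where it vanishes. They call an SG decomposable if the underlying graph is chordal, no separator contains a labeled edge, and the labeled edges of each clique share a node. Their Theorem 1 asserts that, among distributions faithful to an SG, a chain-rule factorization free of false dependencies exists precisely for those faithful to a decomposable SG. For the remaining SGs, \citet{NPKC16} use iterative fitting and an approximate score.

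Later work has produced other classes that factorize by construction. They include the labeled directed acyclic graphs (LDAGs) of \citet{PNKC15} and the decomposable context-specific models of \citet{ADV24}, which build on \citet{DS21}. Models with a rational maximum likelihood estimator have also been studied \citep{GMS06,CS21,DMS21}. That is a different property: the family $p\propto(1,\eta,\eta^2)$ has a single parameter but an irrational estimator. For exponential families in general, factorization of the likelihood is known as L-independence, and its standard source is a cut \citep{BN78}. \citet{BB83} analyze it for mixed parametrizations. We know of no earlier result that determines, for SGs or for log-linear models, whether \emph{some} parametrization factorizes the likelihood completely.

We settle this question for arbitrary graphs, labels and finite outcome spaces. Theorem \ref{ordered} gives the exact condition for a minimal factorization along an ordering, and corrects the necessity half of the theorem of \citet{NPKC14}. Theorem \ref{main}, the main result, allows every continuous parametrization and identifies the SGs that factorize as the \emph{reducible} ones. This class strictly contains the union of the decomposable SGs and the SGs whose model is an LDAG model. The difficult direction follows from Theorem \ref{general}, which classifies the complete factorizations of all log-linear models.

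Section \ref{secSGM} states the results on SGs and Section \ref{secLL} the general classification. The marginal likelihood is calculated in Section \ref{secML}, and Section \ref{secAlg} gives the recognition algorithm. Section \ref{secEx} separates the model classes by examples, and the last section discusses what remains open. The longer proofs are in the appendices.

\section{Stratified Graphical Models}
\label{secSGM}
Let $G$ be an undirected graph on $\Delta=\{1,\ldots,d\}$. Each variable $X_\delta$ has a finite outcome space with at least two elements, and the elements of the joint outcome space $\X$ are called \emph{cells}. An SG $G_L$ assigns to each edge a possibly empty \emph{stratum}, which is a set of outcomes of the common neighbors of its two nodes. The model $\M(G_L)$ consists of the strictly positive distributions $p=(p_x)_{x\in\X}$ that satisfy
\begin{equation}
\label{csi}
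X_\gamma\perp X_\delta\mid X_{\Delta\setminus\{\gamma,\delta\}}=x_{\Delta\setminus\{\gamma,\delta\}}
\end{equation}
whenever $\{\gamma,\delta\}$ is not an edge or $x$ agrees with an outcome in its stratum. In a chordal graph the common neighbors separate $\gamma$ from $\delta$ once their edge is deleted. Conditioning on the common neighbors alone is then equivalent to \eqref{csi}, and we recover the models of \citet{NPKC14,NPKC16}. For other graphs we take \eqref{csi} as the meaning of a label.

Statement \eqref{csi} sets certain log odds ratios to zero. Hence $\M(G_L)$ is the set of distributions whose logarithm lies in a linear space $V=V(G_L)\subseteq\R^{\X}$ defined by equations with integer coefficients. This space contains every function of a single variable. The number of free parameters is $r=\dim V-1$.

The \emph{context graph} $G(x)$ joins $\gamma$ and $\delta$ unless \eqref{csi} holds for all members of $\M(G_L)$. A false dependency occurs when a chain-rule factor uses a variable to which it is not adjacent in the context graph. The following definition excludes this for the whole model.

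\begin{definition}
\label{defmin}
Minimal ordering. An ordering of $\Delta$ is minimal if, for all $p\in\M(G_L)$, all cells $x$ and all $\gamma<\delta$ that are non-adjacent in $G(x)$, the distribution $P(X_\delta\mid X_j=x_j,\ j<\delta)$ does not change when $x_\gamma$ is varied.
\end{definition}

These conditions are analytic in $p$. If an ordering is not minimal, it therefore has a false dependency for almost every member of the model.

\begin{theorem}
\label{ordered}
An ordering is minimal if and only if the following two conditions hold.
\begin{enumerate}
\item[(a)] For $\gamma<\delta$, the adjacency of $\gamma$ and $\delta$ in $G(x)$ does not depend on the $x_j$ with $j>\delta$.
\item[(b)] In every $G(x)$, the earlier neighbors of each node are pairwise adjacent.
\end{enumerate}
In that case $\M(G_L)$ consists of all products of positive conditional tables obeying the equalities in Definition \ref{defmin}.
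\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

Thus an SG with a minimal ordering defines an LDAG model. The converse also holds. In an LDAG model all conditional tables but one can be replaced by uniform tables, and \eqref{csi} for the resulting distribution is the equality required in Definition \ref{defmin}. The models of \citet{ADV24} are among those with a minimal ordering, since they are LDAG models defined by saturated independence statements (their Theorem 1.1).

Section \ref{secEx} shows that a minimal ordering neither implies nor follows from decomposability. Both conditions are ways of securing the following property, which makes no reference to an ordering.

\begin{definition}
Complete factorization. Let $\M$ be a model of dimension $r$. A local complete factorization is a continuous injective map $t\mapsto p(t)$ from a product of open intervals $I_1\times\cdots\times I_r$ into $\M$ such that
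\begin{equation}
\label{fact}
p_x(t)=\prod_{k=1}^r g_{k,x}(t_k),\qquad x\in\X,
\end{equation}
for some positive functions $g_{k,x}$. It is global if its image is all of $\M$.
\end{definition}

Under a prior with a positive product density, \eqref{fact} holds exactly when $t_1,\ldots,t_r$ are independent under every posterior. A free probability vector has the complete factorization $(t_1,(1-t_1)t_2,\ldots)$, so a minimal ordering gives a global complete factorization.

To state the criterion, define a \emph{table} to be a pair $(\X,V)$, where $\X$ is a finite set and $V\subseteq\R^{\X}$ is a linear space that contains the constants and separates the cells. We write $\one_A$ for the indicator of $A$.

\begin{definition}
Reducible SG. A merger of a table $(\X,V)$ is a bijection $\varphi:A_0\to A_1$ between two disjoint non-empty sets of cells such that
\begin{enumerate}
\item $\one_{A_0}$ and $\one_{A_1}$ belong to $V$, and
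\item for each $f\in V$, the difference $f(\varphi(x))-f(x)$ is the same for all $x\in A_0$.
\end{enumerate}
Performing the merger identifies each $\varphi(x)$ with $x$. The new table consists of $\X\setminus A_1$ and the restrictions of the functions in $V$. A table is reducible if a sequence of mergers leads to a single cell, and $G_L$ is reducible if $(\X,V(G_L))$ is.
\end{definition}

For instance, if two binary variables are independent, one row of their table can be merged into the other. In general the sets $A_0$ and $A_1$ need not correspond to two values of one variable. A merger undoes a simple toric fiber product \citep{Sul07}, an operation used by \citet{CLR22} in their study of models with explicit estimators. The substance of our main theorem is that no other SG can be factorized by any means.

\begin{theorem}
\label{main}
For every stratified graph $G_L$ the following are equivalent.
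\begin{enumerate}
\item[(i)] $\M(G_L)$ has a local complete factorization.
\item[(ii)] $G_L$ is reducible.
\item[(iii)] There are pairs of disjoint events $E_k^0,E_k^1\subseteq\X$, $k=1,\ldots,r$, such that
\begin{equation}
\label{bern}
p_x=\prod_{k=1}^r\theta_k^{\one_{E_k^1}(x)}(1-\theta_k)^{\one_{E_k^0}(x)}
\end{equation}
is a homeomorphism from $(0,1)^r$ onto $\M(G_L)$.
\end{enumerate}
When these hold, every sequence of mergers can be continued to a single cell. For any such complete sequence, $E_k^j$ can be taken to be the set of original cells represented by the set $A_j$ of the $k$th merger.
\end{theorem}
\begin{proof}
Appendix B derives this from Theorem \ref{general} below.
\end{proof}

\section{Complete Factorization of Log-Linear Models}
\label{secLL}
Let $V\subseteq\R^{\X}$ contain the constants and be spanned by integer-valued functions, and let $w$ be a positive distribution. The associated \emph{log-linear model} $\M$ consists of the distributions $we^f$ with $f\in V$. Any member of $\M$ can serve as $w$. For an SG, $w$ can be taken uniform.

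\begin{definition}
Cut. Let $V'$ be a subspace of $V$ of codimension $b\geq1$ that contains the constants and is spanned by integer-valued functions. Its fibers are the maximal sets of cells on which all functions in $V'$ are constant. We call $V'$ a cut if, for any two members of $\M$, the logarithm of the ratio of their marginal distributions on the fibers belongs to $V'$.
\end{definition}

This is the notion of \citet{BN78} in the form needed here. Choose integer-valued functions $s=(s_1,\ldots,s_b)$ that span $V$ together with $V'$, and for each fiber $y$ put
\[
Z_y(\eta)=\sum_{x\in y}w_x\eta^{s(x)},\qquad \eta\in(0,\infty)^b .
\]
Then $V'$ is a cut if and only if
\begin{equation}
\label{cut}
y\mapsto\log Z_y(\eta)-\log Z_y(1)\quad\text{belongs to $V'$ for every }\eta .
\end{equation}
In that case the marginals form a log-linear model $\M'$ with space $V'$, and
\begin{equation}
\label{split}
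p_x=q_y\,\frac{w_x\eta^{s(x)}}{Z_y(\eta)},\qquad x\in y,
\end{equation}
is a homeomorphism $(q,\eta)\mapsto p$ from $\M'\times(0,\infty)^b$ onto $\M$.

\begin{definition}
\label{defell}
Scalar and ellipsoidal cuts. A cut is scalar if $b=1$. It is ellipsoidal if $b\geq2$ and there are $w\in\M$, real numbers $a_0<\cdots<a_b$, and non-negative integer-valued functions $\sigma_0,\ldots,\sigma_b$ with the following properties. The $\sigma_i$ span $V$ together with $V'$, their sum lies in $V'$, and for every fiber $y$ the polynomial $\sum_{x\in y}w_xu^{\sigma(x)}$ is a constant times a possibly empty product of linear forms
\[
\ell_\lambda(u)=\sum_{i=0}^b\frac{u_i}{\lambda-a_i},\qquad \lambda\in\Cx\setminus[a_0,a_b].
\]
\end{definition}

For an ellipsoidal cut, the conditional factor in \eqref{split} is parametrized by a positive probability vector $u$. The function $\lambda\mapsto\ell_\lambda(u)$ has one zero $t_k$ in each interval $(a_{k-1},a_k)$, and partial fractions give
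\begin{equation}
\label{ell}
\ell_\lambda(u)=\frac{\prod_{k}(\lambda-t_k)}{\prod_{i}(\lambda-a_i)},\qquad
u_i=\frac{\prod_{k}(a_i-t_k)}{\prod_{j\neq i}(a_i-a_j)} .
\end{equation}
Conversely, any such $t_1,\ldots,t_b$ give positive $u_i$ with sum one. By \eqref{ell}, the conditional factor is a product of functions of the individual $t_k$, which can be made positive by taking absolute values. A chain of scalar and ellipsoidal cuts that ends in a single fiber therefore gives a global complete factorization.

\begin{theorem}
\label{general}
A log-linear model has a local complete factorization if and only if there is a chain $V=V_0\supset V_1\supset\cdots\supset V_q$, ending in the constants, in which each $V_j$ is a scalar or ellipsoidal cut of the marginal model with space $V_{j-1}$. In particular, it then has a global complete factorization. Every local complete factorization agrees on some sub-box with one obtained from such a chain, up to a permutation of the coordinates and a monotone change of each.
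\end{theorem}
\begin{proof}
Sufficiency was shown above. The rest is proved in Appendix C.
\end{proof}

The $t_k$ in \eqref{ell} are the classical ellipsoidal coordinates, used by \citet{And91} to transform Dirichlet integrals. Nested systems of them also appear in the classification of separable coordinates on the sphere \citep{KM86}, which is the closest analogue of Theorem \ref{general} for the saturated model. Geometrically, \eqref{fact} says that $\log\M$ is a translation hypersurface in the sense of Lie and Wirtinger \citep{Lit83}, and \eqref{ell} writes a linear space as a coordinatewise power of a line, as in \citet{BCK16}.

\section{Calculating the Marginal Likelihood for Reducible Stratified Graphs}
\label{secML}
Let a dataset $\mathbf X$ have cell counts $n_x$, and choose hyperparameters $\alpha_x>0$. We use the conjugate prior of \citet{DY79}, whose density with respect to Lebesgue measure on the log-linear parameters is proportional to $\prod_xp_x^{\alpha_x}$. Write $n_k^j$ and $\alpha_k^j$ for the sums of $n_x$ and $\alpha_x$ over $E_k^j$, and $\mathrm B$ for the beta function.

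\begin{theorem}
\label{ml}
For a reducible SG and any complete sequence of mergers,
\begin{equation}
\label{mlformula}
P(\mathbf X\mid G_L)=\prod_{k=1}^r\frac{\mathrm B(\alpha_k^0+n_k^0,\ \alpha_k^1+n_k^1)}{\mathrm B(\alpha_k^0,\ \alpha_k^1)} .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{direct} in Appendix B, the constant function and the $\one_{E_k^1}$ form a basis of $V$, and $\one_{E_k^0\cup E_k^1}$ is a combination of the constant and the $\one_{E_j^1}$ with $j>k$. By \eqref{bern}, the coefficient of $\one_{E_k^1}$ in $\log p$ is therefore $\log(\theta_k/(1-\theta_k))$ plus a function of $\theta_1,\ldots,\theta_{k-1}$. The Jacobian is triangular, so Lebesgue measure becomes $\prod_kd\theta_k/(\theta_k(1-\theta_k))$. Under the prior the $\theta_k$ are thus independent $\mathrm{Beta}(\alpha_k^1,\alpha_k^0)$ variables, and integration gives \eqref{mlformula}.
\end{proof}

For a decomposable SG with one binary clique and all $\alpha_x=1$, this is the clique formula of \citet{NPKC14}. When the separators are unlabeled, as they assume, the calculation remains local and their common-node condition can be replaced by the exact one.

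\begin{theorem}
\label{cliques}
Let $G$ be chordal and let no separator contain a labeled edge. Then $G_L$ is reducible if and only if each clique, with its labels, is reducible. In that case
\[
P(\mathbf X\mid G_L)=\frac{\prod_{C}P_C(\mathbf X_C)}{\prod_{S}P_S(\mathbf X_S)},
\]
where $C$ and $S$ run over the cliques and separators of a junction tree, and each factor is \eqref{mlformula} for the corresponding margins of $n$ and $\alpha$. In particular, every decomposable SG is reducible.
\end{theorem}
\begin{proof}
The proof is given at the end of Appendix B.
\end{proof}

\section{Algorithm for Recognizing Reducible SGs}
\label{secAlg}
By Theorem \ref{main}, a merger never has to be undone. It remains to find one.

\begin{algorithm}
Reduction of a stratified graph.
\end{algorithm}
\noindent Compute a rational matrix whose columns span $V(G_L)$, and let $v_x$ be its row for the cell $x$.
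\begin{enumerate}
\item If one cell remains, return the recorded mergers.
\item For each ordered pair of distinct remaining cells, let $v$ be the difference of their rows. Let $A_0$ be the set of remaining cells $x$ for which $v_x+v$ is the row of a remaining cell $\varphi(x)$, and let $A_1=\varphi(A_0)$.
\item If for some pair the sets $A_0$ and $A_1$ are disjoint and their indicators lie in the column space, record this merger, delete the rows of $A_1$, and return to step 1.
\item Otherwise report that $G_L$ is not reducible.
\end{enumerate}

Every merger occurs in step 2. Indeed, its pairs have a common row difference $v$, and along any pair of cells with this difference the function $\one_{A_0}\in V$ drops by one, so the pair starts in $A_0$. There are fewer than $|\X|$ rounds, each with at most $|\X|^2$ tests by Gaussian elimination, so the running time is polynomial in $|\X|$. Under the hypothesis of Theorem \ref{cliques} the algorithm can be run on each clique, and the time is polynomial in the total size of the clique tables.

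\section{Illustration of the Model Classes}
\label{secEx}
The variables in the first three examples are binary.

\paragraph{A minimal ordering without decomposability.}
Take the complete graph on $d\geq4$ nodes. For $\gamma<\delta$, label $\{\gamma,\delta\}$ with all outcomes in which $x_j=0$ for some $j<\delta$ other than $\gamma$. The products $x_1\cdots x_\delta$ belong to $V$, so the labels imply no further statement \eqref{csi}, and $G(x)$ can be read off the labels. Condition (a) is clear. For (b), if $\gamma<\beta<\delta$, a zero that removes $\{\gamma,\beta\}$ also removes $\{\gamma,\delta\}$. The natural ordering is therefore minimal. Each $X_\delta$ with $\delta>1$ has one distribution when all its predecessors equal 1 and another otherwise, so $r=2d-1$.

Almost every $p$ in this model is faithful, meaning that it has only the independencies common to the whole model. Such a $p$ is not faithful to any decomposable SG. The underlying graph would have to be complete, because $G(1,\ldots,1)$ is. If all labeled edges contained $\delta$, the model would include every positive distribution of the other variables with $X_\delta$ independent of them, and would imply no statement \eqref{csi} for a pair avoiding $\delta$. But $p$ satisfies such statements for both $\{1,3\}$ and $\{2,4\}$. This refutes the necessity half of Theorem 1 of \citet{NPKC14}. The gap is large: a decomposable SG on the complete graph has at least $2^{d-1}$ parameters.

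\paragraph{Decomposability without a minimal ordering.}
Take the triangles $\{1,2,5\}$ and $\{3,4,5\}$. Label $\{1,5\}$, $\{2,5\}$, $\{3,5\}$ and $\{4,5\}$ with $X_2=1$, $X_1=1$, $X_4=1$ and $X_3=1$, respectively. This SG is decomposable, and each labeled edge is present in $G(x)$ outside its label. Condition (a) forces node 5 to come last, and then (b) fails at $x=0$. The sufficiency half of the theorem of \citet{NPKC14} must therefore be read clique by clique, as in their proof. Formula \eqref{bern} still gives a single factorization of the whole model.

\paragraph{Two labels on five nodes.}
In the complete graph on five nodes, label $\{1,2\}$ with $(x_3,x_4,x_5)=(0,0,0)$ and $\{3,4\}$ with $(x_1,x_2,x_5)=(0,0,1)$. Each label constrains a square of four cells, and the two squares are disjoint. Merging one side of each square into the opposite side leaves a saturated table, so the SG is reducible. It is not decomposable. It has no minimal ordering either, since (a) would put the last node in both edges.

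Now change the second label to $(0,0,0)$, so that the squares share one cell. The table on their seven cells has no merger. No single cell has its indicator in $V$, so a merger would have at least two pairs. Any two pairs give a linear relation on four cells, which must form one of the squares, because a combination of both square relations involves at least six cells. Hence $A_0\cup A_1$ would be one square, whose indicator violates the other constraint. By Lemma \ref{face} in Appendix B the SG is not reducible, and no parametrization factorizes its likelihood completely, even locally.

\paragraph{An unavoidable ellipsoidal cut.}
Let the cells, statistics and weights be the six monomials, their exponents and their normalized coefficients in
\[
\left(u_0+\tfrac12u_1+\tfrac13u_2\right)\left(\tfrac12u_0+\tfrac13u_1+\tfrac14u_2\right).
\]
The constants form an ellipsoidal cut with $(a_0,a_1,a_2)=(1,2,3)$ and $\lambda=0,-1$, so this log-linear model has a complete factorization. It has no scalar cut. For such a cut, letting $\eta\to0$ and $\eta\to\infty$ in \eqref{cut} shows that both endpoints of a fiber depend affinely on the fiber. The fibers are then parallel to a side of the triangle of exponents. Their polynomials are $FF'$, a positive combination of $F$ and $F'$, and a constant, where $F$ and $F'$ are non-proportional linear forms. Condition \eqref{cut} would make $FF'$ proportional to a square, which is false. Thus the conclusion of Theorem \ref{main}, that any factorization can be replaced by successive conditioning, fails for general log-linear models.

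\section{Discussion}
Reducibility marks the limit of the approach to SG learning that rests on independent scalar parameters. Within it the marginal likelihood is explicit, and outside it no change of coordinates restores independence. Our results concern strictly positive distributions and factors with one parameter each. We have not classified factorizations into larger blocks. When separators carry labels, we also do not know whether reducibility can be decided in time polynomial in the size of the labeled graph rather than of the table. How much the larger class improves model search on real data remains to be studied.

\section*{Appendix A}
Proof of Theorem \ref{ordered}.

\medskip\noindent
Suppose that the ordering $1,\ldots,d$ is minimal, and let $\gamma<\beta$ be non-adjacent in $G(x)$. Fix $x_j$ for $j<\beta$, $j\neq\gamma$. For $p\in\M(G_L)$ and positive functions $u_j$, consider the matrix indexed by $(x_\gamma,x_\beta)$ with entries
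\[
\sum_{z_{\beta+1},\ldots,z_d}p(x_1,\ldots,x_\beta,z_{\beta+1},\ldots,z_d)\prod_{j>\beta}u_j(z_j).
\]
Multiplying $p$ by functions of single variables and normalizing preserves the model, so minimality gives this matrix rank one. By continuity its rank is at most one for non-negative $u_j$. Taking indicators of arbitrary values for the $u_j$ proves (a).

Now let $\delta>\beta$, treat the values of $u_\delta$ as indeterminates, and let every other $u_j$ be the indicator of $x_j$. The entries become linear forms, whose normalized coefficients are the distributions of $X_\delta$ given all other variables. Since the $2\times2$ minors vanish, unique factorization shows that every $2\times2$ subarray of these distributions is constant along its rows or along its columns. The whole array then has the same property. Indeed, if some row is non-constant, every column differs from some other column in that row and is therefore constant. So each $p$ satisfies \eqref{csi} at $x$ for $\{\gamma,\delta\}$ or for $\{\beta,\delta\}$. As $V$ is not a union of two proper subspaces, one of these statements holds for all $p$. Hence $\delta$ is not adjacent to both $\gamma$ and $\beta$, which proves (b).

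Conversely, consider any family of graphs $G(x)$ that satisfies (a) and (b), and in which the adjacency of two nodes does not depend on their own values. We show by induction on $d$ that a positive distribution satisfies \eqref{csi} for all non-adjacent pairs if and only if its conditional tables obey the equalities in Definition \ref{defmin}. Write $p=p'K$, where $K$ is the conditional table of $X_d$. The statements \eqref{csi} involving node $d$ are exactly the equalities for $K$. Assume these, and let $\gamma,\beta<d$ be non-adjacent in $G(x)$. Regard $K$ as an array of distributions indexed by $(x_\gamma,x_\beta)$. By (b), each entry lies in a constant row or a constant column. If some row is non-constant, all columns are therefore constant. Thus $K$ depends on only one of the two indices, and \eqref{csi} for $\{\gamma,\beta\}$ holds for $p$ exactly when it holds for $p'$. By (a), the graphs induced on $\{1,\ldots,d-1\}$ do not depend on $x_d$, so the induction hypothesis applies to $p'$. $\square$

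\section*{Appendix B}
Proofs of Theorems \ref{main} and \ref{cliques}.

\medskip\noindent
For a merger $\varphi:A_0\to A_1$, put $V_\varphi=\{f\in V:f\circ\varphi=f\text{ on }A_0\}$. The definition of a merger gives
\begin{equation}
\label{direct}
V=V_\varphi\oplus\R\one_{A_1},\qquad \one_{A_0\cup A_1}\in V_\varphi .
\end{equation}
Restriction to $\X\setminus A_1$ identifies $V_\varphi$ with the space of the new table. In particular, the mergers $\varphi$ and $\varphi^{-1}$ produce isomorphic tables.

\begin{lemma}
\label{face}
Let $(\X,V)$ be reducible, and let $\Phi\neq\emptyset$ be the zero set of a non-negative $f\in V$. Then the table restricted to $\Phi$ is reducible. In particular, any merger of a reducible table produces a reducible table.
\end{lemma}
\begin{proof}
Use induction on $|\X|$. Let $\varphi$ be the first merger of a complete sequence and $c$ the constant value of $f\circ\varphi-f$. Replacing $\varphi$ by its inverse if necessary, assume $c\geq0$. If $c>0$, then $\Phi\subseteq\X\setminus A_1$ and the induction hypothesis applies. If $c=0$, the sets $\Phi\cap A_0$ and $\Phi\cap A_1$ are both empty or form a merger on $\Phi$, and the hypothesis applies to $\Phi\setminus A_1$. For the last assertion, take for $f$ the indicator of the cells deleted by the given merger.
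\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (iii) implies (i). Assume (ii) and consider the first merger. Write $\log p=f+c\one_{A_1}$ with $f\in V_\varphi$, and put $\theta=e^c/(1+e^c)$. Then
\[
p=q\,\theta^{\one_{A_1}}(1-\theta)^{\one_{A_0}},\qquad
\log q=f+\log(1+e^c)\one_{A_0\cup A_1}\in V_\varphi,
\]
where $q$ is the marginal distribution on the merged cells. Conversely, any $\theta\in(0,1)$ and any distribution $q$ on the merged cells with $\log q\in V_\varphi$ give a member of the model. Iterating proves (iii) with the stated events. Lemma \ref{face} shows that every sequence of mergers can be completed.

Assume (i). Theorem \ref{general} provides a chain of cuts. We prove reducibility by induction on its length, for all tables with uniform weights in which \emph{the indicator functions in $V$ separate the cells}. An SG has this property, and it is inherited by restrictions. Let $V'$ be the first cut. Some fiber has more than one cell, since otherwise the definition of a cut would give $V=V'$.

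Suppose the cut is scalar. Choose an indicator $s\in V\setminus V'$. It separates the cells of each fiber, so $Z_y(\eta)$ is proportional to $\eta^{e(y)}(1+\eta)^{h(y)}$. Here $h$ indicates the fibers with two cells and $e$ the one-cell fibers with $s=1$. By \eqref{cut}, both $e$ and $h$ lie in $V'$. Thus $\sigma_1=s-e$ and $\sigma_0=h-\sigma_1$ belong to $V$, and they indicate the two cells of each two-cell fiber.

Suppose the cut is ellipsoidal, and put $h=\sum_i\sigma_i$. Consider a fiber with $h>0$. Every $\ell_\lambda$ has all its coefficients non-zero, so the polynomial of the fiber contains each monomial $u_i^h$. Any other exponent would be a convex combination of at least two of these. An indicator in $V$ is affine in $\sigma$ on the fiber, and could not separate the corresponding cell from the cells in that combination. The polynomial is therefore $\sum_ic_iu_i^h$ with all $c_i\neq0$, and its gradient vanishes only at the origin. A product of two or more linear forms in $b+1\geq3$ variables has other singular points. Hence $h=1$.

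In both cases $\sigma_0,\ldots,\sigma_b$ are indicators of disjoint sets $A_0,\ldots,A_b$. Each fiber with $h=1$ consists of one cell from each $A_i$, and every other fiber is a single cell outside these sets. Since $V$ is spanned by $V'$ and $\sigma_1,\ldots,\sigma_b$, we can merge $A_b,\ldots,A_1$ in turn into $A_0$ along the fibers. The resulting table is the set of fibers with the space $V'$. The marginal of the uniform distribution is proportional to $(b+1)^h$, and $h\in V'$, so the marginal model again contains the uniform distribution. The induction hypothesis completes the proof.
\end{proof}

\begin{lemma}
\label{blocks}
Let a reducible table be partitioned into blocks whose indicators lie in $V$. If some block has more than one cell, there is a merger $\varphi$ such that $x$ and $\varphi(x)$ always lie in the same block.
\end{lemma}
\begin{proof}
Use induction on $|\X|$, and take any merger $\varphi:A_0\to A_1$. Applying its second defining condition to the block indicators shows that either $\varphi$ preserves blocks, or $A_0$ and $A_1$ are contained in two different blocks. In the latter case, partition $\X\setminus A_1$ into $A_0$ and the non-empty sets $S\setminus(A_0\cup A_1)$, where $S$ is an original block. If these are all single cells, then $V=\R^{\X}$ and any two cells of a block can be merged.

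Otherwise, Lemma \ref{face} and the induction hypothesis give a merger $\psi$ of $\X\setminus A_1$ that preserves the new blocks. Extend it by $\psi(\varphi(x))=\varphi(\psi(x))$ for those $x\in A_0$ in its domain. The indicators of the extended domain and image lie in $V_\varphi$. Functions in $V_\varphi$ have constant differences along $\psi$, and $\one_{A_1}$ has difference zero. By \eqref{direct} the extension is a merger, and it preserves the original blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cliques}]
A labeled edge lies in only one clique. By the Hammersley--Clifford theorem every $f\in V$ is a sum of clique functions, and a label constrains only the term of its own clique. Hence $V=\sum_CV_C$, where $V_C$ is the space of the labeled clique $C$. Moreover, $V_C$ contains all functions of $x_{C\cap C'}$ for any other clique $C'$. Fixing all variables outside $C$ restricts $V$ to $V_C$, so Lemma \ref{face} gives necessity.

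For sufficiency, let $C$ be a leaf of the junction tree, with separator $S$. By Lemmas \ref{face} and \ref{blocks}, mergers preserving $x_S$ reduce the table of $C$ to the saturated table of $S$. Each of them is also a merger of the current full table, when it leaves the variables outside $C$ unchanged, because the functions of the other cliques have difference zero. These mergers remove $C\setminus S$. By Theorem \ref{ml}, applied to $C$ and to $S$, their contribution to \eqref{mlformula} is $P_C(\mathbf X_C)/P_S(\mathbf X_S)$. Induction on the number of cliques proves reducibility and the formula.

Finally, suppose all labeled edges of $C$ contain $\delta$. The labels then only equate certain conditional distributions of $X_\delta$, and leave the distribution of $X_{C\setminus\{\delta\}}$ free. The clique model is a product of free probability vectors, so it is reducible by Theorem \ref{main}.
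\end{proof}

\section*{Appendix C}
Proof of Theorem \ref{general}.

\medskip\noindent
Besides invariance of domain and basic facts about algebraic curves, we use two classical results.
\begin{itemize}
\item Finite sets of vectors $R_1,\ldots,R_q$ have linearly independent representatives, one from each set, if the union of any $j$ of them spans a space of dimension at least $j$ \citep{Rad42}.
\item A regular function without zeros on a product of irreducible complex varieties is a product of such functions on the factors \citep{Ros61}.
\end{itemize}
Let $p(t)$ be a local complete factorization with $r\geq1$. We find a cut whose marginal and conditional parts depend on complementary sets of coordinates. We then show that the cut is scalar or ellipsoidal and identify its coordinates. The theorem follows by induction on $r$. Products of vectors are taken coordinatewise.

\paragraph{Step 1. The coordinate curves are algebraic.}
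Choose integer-valued functions $s=(s_1,\ldots,s_r)$ that form a basis of $V$ together with the constant. Fix a point $t^0$ of the box, and put $w=p(t^0)$ and $Z(z)=\sum_xw_xz^{s(x)}$. Each member of $\M$ is $wz^s/Z(z)$ for a unique $z\in(0,\infty)^r$. Let $z_k=z_k(t_k)$ be the parameter obtained by changing only coordinate $k$ of $t^0$. By \eqref{fact},
\[
p_x(t)=w_x\prod_k\frac{z_k^{s(x)}}{Z(z_k)} .
\]
Thus $p(t)$ has parameter $z_1\cdots z_r$, and summing over $x$ gives
\begin{equation}
\label{key}
Z(z_1\cdots z_r)=Z(z_1)\cdots Z(z_r).
\end{equation}
The same identity holds for subproducts, because $z_k(t_k^0)=1$ and $Z(1)=1$.

Shrink $I_k$ so that the Zariski closure of $z_k(I_k)$ in $(\Cx^*)^r$ is minimal among all open subintervals. This closure is irreducible, since the preimages of its components are closed and cover $I_k$, so one of them contains an interval. Choose $t^0$ again inside the smaller box, which only multiplies each $z_k$ by a constant.

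Let $\mu(z)$ be the mean of $s$ at the parameter $z$. This map is injective, by strict convexity of $\log Z$ in $\log z$. Let $v$ be a Zariski tangent vector at 1 to the closure of $z_k(I_k)$. Differentiating \eqref{key} in $z_k$ gives
\[
\langle v,\mu(z)-\mu(1)\rangle=0\qquad\text{for all }z=\prod_{j\neq k}z_j(t_j).
\]
The vectors $\mu(z)-\mu(1)$ form a continuous injective image of a box of dimension $r-1$, so they span at least $r-1$ dimensions. The tangent space has dimension at most one, and the closure is a curve. Let $Y_k$ be its smooth projective model. We regard the entries of $z_k$ as rational functions on $Y_k$.

\paragraph{Step 2. A cut.}
For $c\in Y_k$, let $\operatorname{ord}_cz_k\in\mathbb Z^r$ be the vector of orders of vanishing. Only finitely many of these vectors are non-zero. For $J\subseteq\{1,\ldots,r\}$, let $W_J$ be their real span over all $k\in J$. If an integer vector $m$ is orthogonal to $W_{\{k\}}$, then $z_k^m$ has no zeros or poles and so equals 1. Hence $\log z_k(t_k)\in W_{\{k\}}$. Injectivity of $p$ now gives $\dim W_J\geq|J|$.

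Choose $J$ maximal among the proper subsets with $\dim W_J=|J|$; the empty set is one of them. Number the coordinates so that its complement is $B=\{1,\ldots,b\}$. After a unimodular change of $s$, the space $W_J$ is given by the vanishing of the first $b$ entries. Write $z=(\eta,\xi)$ and $z_k=(\eta_k,\xi_k)$ accordingly, so that $\eta_j=1$ for $j\in J$. Let $V'$ be spanned by $1,s_{b+1},\ldots,s_r$. Indexing its fibers by the values $y$ of $(s_{b+1},\ldots,s_r)$, we have $Z(\eta,\xi)=\sum_y\xi^yZ_y(\eta)$.

Put $(\eta,\xi)=\prod_{k\in B}z_k$ and $(1,\xi')=\prod_{j\in J}z_j$. By \eqref{key},
\[
Z(\eta,\xi\xi')=Z(\eta,\xi)\,Z(1,\xi').
\]
By invariance of domain, $\xi'$ ranges over an open set as $t_J$ varies. Comparing coefficients in $\xi'$ yields
\begin{equation}
\label{fiber}
Z_y(\eta_1\cdots\eta_b)=Z_y(1)\prod_{k\in B}Z(z_k)\,\xi_k^{-y}.
\end{equation}
The product $\eta=\eta_1\cdots\eta_b$ also ranges over an open set, being a projection of $z_1\cdots z_r$. So \eqref{fiber} proves \eqref{cut} on an open set, and by analyticity everywhere. Thus $V'$ is a cut. Its conditional parameter $\eta$ depends only on $t_B$. The marginal of $p(t)$ is $Z_y(1)\xi'^{\,y}/Z(1,\xi')$, which is a local complete factorization of $\M'$ in the coordinates $t_J$.

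If $b=1$, the induction step is complete. Assume from now on that $b\geq2$, and write $\rho_c=\operatorname{ord}_c\eta_k\in\mathbb Z^b$ for $c\in Y_k$, $k\in B$. These vectors span $\R^b$. By maximality of $J$,
\begin{equation}
\label{slack}
\dim\operatorname{span}\{\rho_c:c\in Y_k,\ k\in I\}\geq|I|+1
\qquad\text{whenever }\emptyset\neq I\subsetneq B .
\end{equation}

\paragraph{Step 3. Orders of vanishing of an irreducible factor.}
Some $Z_y$ is not a monomial, since otherwise \eqref{cut} would put $s_1,\ldots,s_b$ in $V'$. Let $H=\sum_{m\in N}\omega_m\eta^m$ be any irreducible factor of any $Z_y$ in the ring of complex Laurent polynomials. Here all $\omega_m\neq0$ and $|N|\geq2$. By Zariski density, \eqref{fiber} holds on $Y_1\times\cdots\times Y_b$. After finitely many points are removed from each curve, $H(\eta_1\cdots\eta_b)$ is therefore regular and has no zeros. Rosenlicht's theorem gives rational functions $H_k$ on $Y_k$ such that
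\begin{equation}
\label{star}
H(\eta_1\cdots\eta_b)=H_1\cdots H_b,\qquad\text{that is,}\qquad
\sum_{m\in N}\omega_m\prod_{k\in B}\frac{\eta_k^m}{H_k}=1 .
\end{equation}
For $c\in Y_k$ define an affine function on $N$ by
\[
\nu_c(m)=\operatorname{ord}_c(\eta_k^m/H_k)=\langle\rho_c,m\rangle-\operatorname{ord}_cH_k .
\]
A rational function has as many zeros as poles, so $\sum_{c\in Y_k}\nu_c=0$. We claim that
\begin{equation}
\label{nonneg}
\rho_c\neq0\quad\Longrightarrow\quad\min_{m\in N}\nu_c(m)=0 .
\end{equation}
Say $c=c_1\in Y_1$. By \eqref{slack} and Rado's theorem in $\R^b/\R\rho_c$, there are points $c_j\in Y_j$ for which $\rho_{c_1},\ldots,\rho_{c_b}$ form a basis. Expand \eqref{star} in local parameters at these points. The term indexed by $m$ is the monomial with exponent $(\nu_{c_1}(m),\ldots,\nu_{c_b}(m))$ times an invertible power series. These exponents are distinct for distinct $m$. The lexicographically least one cannot cancel, so it is zero. This proves \eqref{nonneg}.

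\paragraph{Step 4. Each curve partitions the support.}
Let $K$ be the set of $k\in B$ for which some $\nu_c$ with $c\in Y_k$ is non-constant on $N$. It is non-empty, because the $\rho_c$ span $\R^b$. Fix $k\in K$. From \eqref{nonneg} and $\sum_c\nu_c=0$ we obtain a point $c^*\in Y_k$ with $\rho_{c^*}=0$ at which $H_k$ vanishes.

Let $D_k\subseteq(\Cx^*)^b$ be the closure of the set of products $\prod_{j\in B\setminus\{k\}}\eta_j$. It is irreducible. It has dimension $b-1$, since multiplying by one more curve gives a dense set. By \eqref{star}, $H$ vanishes on $\eta_k(c^*)D_k$, and irreducibility of $H$ gives
\begin{equation}
\label{translate}
\{H=0\}=\eta_k(c^*)\,D_k .
\end{equation}

Consider the Laurent polynomials $\zeta\mapsto H(\eta_k(c)\zeta)$ for general $c\in Y_k$. They have support $N$, and by \eqref{star} their restrictions to $D_k$ are proportional. A Laurent polynomial supported in $N$ that vanishes on $D_k$ is divisible by $H(\eta_k(c^*)\zeta)$. The quotient is constant, because Newton polytopes add under multiplication. Our polynomials therefore span at most two dimensions. Equivalently, so do the functions $\eta_k^m$, $m\in N$.

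Fixing the other variables in \eqref{star} shows that $H_k$ lies in the span of these functions. Hence the $\eta_k^m/H_k$ are polynomials of degree at most one in a single non-constant rational function $\tau_k$, and they are not all constant. None of them is constant: otherwise $\nu_c$ at a pole of $\tau_k$ would be non-constant and take a negative value, contrary to \eqref{nonneg}.

Partition $N$ according to the root of this linear polynomial, and call the partition $\mathcal P_k$. Every $\nu_c$ with $c\in Y_k$ is constant or a positive multiple of the indicator of a part. Each part arises in this way, since $\tau_k$ takes every value. In particular, the indicators of the parts are affine functions on $N$. Furthermore,
\begin{equation}
\label{cover}
\text{no choice of one part from each $\mathcal P_k$, $k\in K$, covers $N$.}
\end{equation}
Otherwise, setting each $\tau_k$ equal to the root of the chosen part would make every term of the sum in \eqref{star} vanish.

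\paragraph{Step 5. The support is a simplex.}
Go through $K$ in any order, and for each $k$ delete a part $S_k\in\mathcal P_k$ that meets what remains of $N$. By \eqref{cover} the remainder never becomes empty. The affine function $\one_{S_k}$ is thus non-constant on the remainder before the deletion and zero on it afterwards. Each deletion lowers the affine dimension, so $\dim N\geq|K|$. For $k\in B\setminus K$, all $\rho_c$ with $c\in Y_k$ are constant as linear functions on $N$. If $K\neq B$, then \eqref{slack} gives $\dim N\leq|K|-1$, a contradiction. Therefore $K=B$, $\dim N=b$, and each deletion lowers the dimension by exactly one. As any part $S$ can be deleted first, $\dim(N\setminus S)=b-1$.

Fix one such sequence $S_1,\ldots,S_b$. The functions $\chi_k=\one_{S_k}$ extend to affine coordinates on $\R^b$, in which $0\in N\subseteq\{0,1\}^b$. Let $T_k$ be the part of $\mathcal P_k$ containing 0. Applying \eqref{cover} to $T_k$ and the $S_j$ with $j\neq k$ shows that the unit vector $e_k$ belongs to $N$. A part not containing 0 consequently has an indicator of the form $\sum_{j\in I}\chi_j$. Its complement has dimension at most $b-|I|$, so $|I|=1$ and the part is one of the $S_j$.

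Draw an arrow $k\to j$ when $S_j\in\mathcal P_k$. If no arrow leaves a set $I$, then all $\nu_c$ with $c\in Y_k$, $k\in I$, are combinations of the constant and the $\chi_j$ with $j\in I$. By \eqref{slack}, $I$ is empty or equal to $B$. Thus for any $k\neq i$ there is a simple path $k=k_0\to\cdots\to k_l=i$. Choose the part $S_{k_{j+1}}$ from $\mathcal P_{k_j}$ for $j<l$, the part $T_i$ from $\mathcal P_i$, and $S_j$ from $\mathcal P_j$ for each $j$ off the path. The only point these parts can miss is $e_k$, so \eqref{cover} gives $e_k\notin T_i$. Also $e_i\notin T_i$. Hence $\one_{T_i}=1-\sum_j\chi_j$, which forces $N=\{0,e_1,\ldots,e_b\}$. All parts of all the partitions are single points.

Return to the original coordinates. Write $N=\{m_0,\ldots,m_b\}$, an affinely independent set, and put $u_i=\eta^{m_i}$. Steps 3 to 5 apply to every irreducible factor of every $Z_y$, and by \eqref{translate} all their zero sets are translates of $D_1$. After multiplication by a monomial, each factor is therefore a linear form in the same $u_0,\ldots,u_b$, with all coefficients non-zero.

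\paragraph{Step 6. The coordinates are ellipsoidal.}
The functions $u_i(\eta_k)$ span two dimensions and are pairwise non-proportional. Replace $\tau_k$ by $u_1(\eta_k)/u_0(\eta_k)$, which is real on $I_k$. Up to a common factor, the $u_i(\eta_k)$ are then real linear forms $\alpha_{ki}$ in homogeneous coordinates for $\tau_k$. Their roots $a_{k0},\ldots,a_{kb}$ are distinct points of the real projective line. For any factor $H=\sum_i\omega_iu_i$, identity \eqref{star} becomes
\begin{equation}
\label{tensor}
\sum_{i=0}^b\omega_i\prod_{k=1}^b\alpha_{ki}(\tau_k)=\prod_{k=1}^b\beta_k(\tau_k),
\end{equation}
where by Step 4 the root of the linear form $\beta_k$ differs from every $a_{ki}$.

Apply a real M\"obius transformation to each $\tau_k$ so that $a_{k0},a_{k1},a_{k2}$ do not depend on $k$. Let $i\geq3$ and $k\neq l$. Set the other $b-2$ variables equal to roots, so as to kill the right side of \eqref{tensor} and the $b-3$ terms with index outside $\{0,1,2,i\}$. The four remaining terms survive, and three of them are symmetric in $\tau_k$ and $\tau_l$. So is the fourth, which means that $a_{ki}=a_{li}$.

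Call the common roots $a_i$, and make them finite by a common real M\"obius transformation. Then $u(\eta_1\cdots\eta_b)$ is proportional to $(\kappa_iQ(a_i))_i$, where the $\kappa_i$ are non-zero real constants and $Q$ is the binary form of degree $b$ with roots $\tau_1,\ldots,\tau_b$. Use $u_i=\kappa_iQ(a_i)$ to identify all vectors $u$ with binary forms $Q$. The left side of \eqref{tensor} is now symmetric in the $\tau_k$, so the $\beta_k$ have a common root $\lambda$. Hence each factor $H$ is a multiple of the evaluation $Q\mapsto Q(\lambda)$, at a point $\lambda$ of the complex projective line different from the $a_i$.

Let $\mathcal O$ be the set of real forms for which all $u_i$ are positive or all are negative. Every such $u$ is proportional to $u(\eta)$ for some positive $\eta$, at which all $Z_y$ are positive. So no form in $\mathcal O$ vanishes at any of the points $\lambda$. The $a_i$ divide the real projective line into $b+1$ arcs, and membership in $\mathcal O$ amounts to having no root at any $a_i$ and a prescribed parity of the number of roots in each arc. The number of odd arcs is congruent to $b$ modulo 2. If it were at most $b-2$, we could place one root in each odd arc and add pairs $\lambda,\bar\lambda$, obtaining a form in $\mathcal O$ that vanishes at $\lambda$. Exactly $b$ arcs are therefore odd. The forms in $\mathcal O$ are those with one root in each odd arc, and no $\lambda$ lies in an odd arc.

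Send a point of the even arc, different from all the $\lambda$, to infinity. After renumbering, we have $a_0<\cdots<a_b$, all $\lambda$ lie in $\Cx\setminus[a_0,a_b]$, and $\tau_k(t_k)\in(a_{k-1},a_k)$. Each $\tau_k$ stays in one interval because it is continuous and avoids the $a_i$. Up to a common factor and fixed positive rescalings of the $u_i$, the vector $u$ is given by \eqref{ell} with $\tau_k$ in place of $t_k$, and every factor $H$ is a multiple of some $\ell_\lambda$.

\paragraph{Step 7. The statistics of the cut.}
We have shown that $Z_y(\eta)$ is a monomial $\eta^{m_*(y)}$ times a constant and a product of some number $h(y)$ of these linear forms in $u(\eta)$. Its Newton polytope is $m_*(y)+h(y)\operatorname{conv}N$. For $v\in\R^b$, put $\eta=e^{Tv}$ in \eqref{cut}, divide by $T$ and let $T\to\infty$. This shows that
\[
y\mapsto\langle v,m_*(y)\rangle+h(y)\max_i\langle v,m_i\rangle
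\]
belongs to $V'$. Adding the functions for $v$ and $-v$ gives $h\in V'$, and then the entries of $m_*$ lie in $V'$ as well. For $x\in y$, define $\sigma(x)$ by
\[
(s_1(x),\ldots,s_b(x))=m_*(y)+\sum_{i=0}^b\sigma_i(x)m_i,\qquad\sum_{i=0}^b\sigma_i(x)=h(y).
\]
Affine independence of the $m_i$ makes the solution unique, and shows that the $\sigma_i$ belong to $V$ and span it together with $V'$. They are the exponents of $u$ in the product of linear forms, so they are non-negative integers, and $\sum_{x\in y}w_xu^{\sigma(x)}$ is a constant times that product. The positive rescalings from Step 6 are absorbed by replacing $w$ with another member of $\M$. Thus $V'$ satisfies Definition \ref{defell}, and its ellipsoidal coordinates are the $\tau_k(t_k)$.

Applying the induction hypothesis to $\M'$ completes the chain. On the final sub-box, each coordinate of the chain is a continuous function of a single $t_k$. These functions are injective because $p$ is, and hence monotone. $\square$

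\end{document}
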